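\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{principle}{Extremal principle}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\clco}{\operatorname{cl}^*\operatorname{co}}

\title{A Short Proof of the Multiplier Rule for Highly Robust Solutions\\ in Multi-Objective Programming in Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns nonsmooth multi-objective problems with uncertain objectives and constraints. Rahimi and Soleimani-damaneh obtained a multiplier rule for the highly robust weakly efficient solutions of such problems in Asplund spaces, without assuming Lipschitz objectives. We give a short geometric proof whose only input from variational analysis is the extremal principle for finitely many sets. It needs no Clarke derivatives, no scalarization, and no imported rule of subdifferential calculus. We also show by examples on the real line that the printed statement needs two corrections. The objectives must have locally closed epigraphs, as the original proof tacitly assumes, and the constraint qualification in the last assertion must account for singular subgradients. Neither correction affects Lipschitz objectives.
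\end{abstract}

\noindent\textbf{Keywords:} Robust multi-objective optimization, Multiplier rule, Extremal principle, Limiting subdifferential

\section{Introduction}\label{sec1}

A decision in engineering or finance usually has to balance several criteria, and it often has to be made before the data are known exactly. Robust optimization models this situation by a set of scenarios and asks for decisions that remain acceptable in all of them. For a single objective, the approach goes back to Soyster \cite{soy} and is treated at length by Ben-Tal et al.\ \cite{ben}.

With several objectives, one may ask for a point that is efficient in every scenario. Bitran \cite{bit} studied such points for linear problems with interval coefficients, and Ide and Sch\"obel \cite{ide} named them highly robust. Necessary conditions for nonsmooth problems with uncertain constraints were given by Lee and Son \cite{lee} for one objective and by Chuong \cite{chu} for several. Saadati and Oveisiha \cite{saa} treated multi-objective problems in Asplund spaces.

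Rahimi and Soleimani-damaneh \cite{rah} investigated high robustness for nonconvex problems in Banach spaces. Their central result \cite[Theorem 12]{rah} is a Fritz John rule that holds in every Asplund space and allows non-Lipschitz objectives. Its proof estimates the Clarke directional derivative of the supremum of each family of constraints, and converts this estimate into one for limiting subgradients. It then scalarizes the problem and applies the subdifferential rule for a maximum of non-Lipschitz functions.

Suprema of infinite families have a literature of their own; see Clarke \cite[Theorem 2.8.2]{cla}, Mordukhovich and Nghia \cite{mor-n}, and P\'erez-Aros \cite{per}. The last two works allow arbitrary index sets and proceed through fuzzy calculus. Mordukhovich and Phan \cite{mor-p} approach infinitely many constraints through extremal principles for infinite systems of sets.

Our aim is to prove the rule of \cite{rah} without any of these tools. The argument rests on three observations. A direction that pairs positively with a normal to a set leads out of that set. A segment that leaves an intersection of epigraphs leaves one of them. At the point where it leaves, that epigraph has a nonzero normal pairing nonnegatively with the direction. These observations handle the uncertain constraints, and a single separation of finitely many epigraphs from a half-space then gives all the multipliers.

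Several ingredients are classical. Reading optimality as separation of sets is due to Dubovitskii and Milyutin \cite{dub}, and deriving multiplier rules for finitely many constraints from the extremal principle is standard \cite[Chapter 5]{mor-2}. The directions that do not lead out of a set are the hypertangents of Rockafellar \cite{roc}. From \cite{rah} we keep the intermediate inclusion (\ref{sup}) below, and the use of compactness and convex separation in proving it.

Section \ref{sec2} collects the definitions and proves one lemma. Section \ref{sec3} describes the uncertain problem. Section \ref{sec4} contains the theorem and its proof, a comparison with the original argument, and the two examples that explain our corrections to the statement.

\section{Preliminaries}\label{sec2}

Our terminology follows \cite{mor-1}. All Banach spaces are real, and $\clco$ denotes the weak$^*$ closed convex hull. A Banach space is Asplund if each of its separable subspaces has a separable dual. We give $X\times\R$ the norm $\|x\|+|r|$; this space is Asplund whenever $X$ is. A set-valued mapping $F$ from a topological space into $X^*$ is weak$^*$ closed at $y$ if $x^*\in F(y)$ whenever there are nets $y_\alpha\to y$ and $x^*_\alpha\xrightarrow{w^*}x^*$ with $x_\alpha^*\in F(y_\alpha)$.

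Let $A$ be a subset of a Banach space $Z$. A functional $w^*\in Z^*$ is an $\varepsilon$-normal to $A$ at $w\in A$ if
\[
\limsup_{A\ni w'\to w}\frac{\langle w^*,w'-w\rangle}{\|w'-w\|}\le\varepsilon .
\]
The limiting normal cone $N(\bar w;A)$ at $\bar w\in A$ consists of the weak$^*$ limits of sequences $w_n^*$, where $w_n^*$ is an $\varepsilon_n$-normal to $A$ at $w_n\in A$, $w_n\to\bar w$, and $\varepsilon_n\downarrow0$. Its elements are called normals. The set $A$ is sequentially normally compact (SNC) at $\bar w$ if every such sequence with weak$^*$ limit $0$ tends to $0$ in norm.

An invertible continuous affine map $T$ of $Z$ changes distances by bounded factors. Hence it preserves the SNC property and, if $S$ is its linear part,
\begin{equation}\label{aff}
w^*\in N(T\bar w;TA)\iff S^*w^*\in N(\bar w;A).
\end{equation}

We call $h\in Z$ an \emph{exit direction} of $A$ at $\bar w$ if there are $w_n\in A$ and $t_n>0$ with $w_n\to\bar w$, $t_n\to0$, and $w_n+t_nh\notin A$. Then
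\begin{equation}\label{exit}
w^*\in N(\bar w;A),\quad\langle w^*,h\rangle>0\quad\Longrightarrow\quad h\text{ is an exit direction of $A$ at $\bar w$}.
\end{equation}
Indeed, the sequences defining $w^*$ satisfy $\langle w_n^*,h\rangle>\varepsilon_n\|h\|$ for large $n$, which forces $w_n+th\notin A$ for all small $t>0$.

Let $\varphi:X\to(-\infty,\infty]$ be finite at $\bar x$. Put $\epi\varphi:=\{(x,r):\varphi(x)\le r\}$ and $\bar w:=(\bar x,\varphi(\bar x))$. For $\lambda\ge0$, write
\[
\lambda\circ\partial\varphi(\bar x):=\{x^*\in X^*:\ (x^*,-\lambda)\in N(\bar w;\epi\varphi)\}.
\]
This is the limiting subdifferential $\partial\varphi(\bar x)$ for $\lambda=1$, the set $\lambda\partial\varphi(\bar x)$ for $\lambda>0$, and the singular subdifferential $\partial^\infty\varphi(\bar x)$ for $\lambda=0$. By (\ref{exit}), every normal $(x^*,-\lambda)$ to an epigraph has $\lambda\ge0$, since $(0,1)$ is never an exit direction. The function $\varphi$ is sequentially normally epi-compact (SNEC) at $\bar x$ if $\epi\varphi$ is SNC at $\bar w$.

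Suppose that $\varphi$ is $L$-Lipschitz near $\bar x$. From a point of $\epi\varphi$ near $\bar w$, short steps in the directions $(d,L)$ with $\|d\|\le1$ stay in $\epi\varphi$. So an $\varepsilon$-normal $(x^*,-\lambda)$ at such a point satisfies $\|x^*\|\le L\lambda+(1+L)\varepsilon$. It follows that $\varphi$ is SNEC at $\bar x$ and that
\begin{equation}\label{lip}
\|x^*\|\le L\lambda\qquad\text{for all }(x^*,-\lambda)\in N(\bar w;\epi\varphi).
\end{equation}

Apart from the Hahn--Banach and Banach--Alaoglu theorems, we use just one result without proof. It is the basic separation theorem for nonconvex sets, which originates with Kruger and Mordukhovich and was established in Asplund spaces by Mordukhovich and Shao \cite{mor-s}; see \cite[Theorem 2.22]{mor-1} for this form.

\begin{principle}
Let $A_0,\dots,A_m$, $m\ge1$, be subsets of an Asplund space that are locally closed around a common point $\bar w$, and let all but at most one of them be SNC at $\bar w$. Suppose that there are vectors $b_n\to0$ and a neighbourhood $W$ of $\bar w$ such that
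\[
(A_0+b_n)\cap A_1\cap\dots\cap A_m\cap W=\emptyset\qquad\text{for all }n.
\]
Then there are $w_k^*\in N(\bar w;A_k)$, not all zero, with $w_0^*+\dots+w_m^*=0$.
\end{principle}

We end the section with a form of the known mean value inequality \cite[Corollary 3.51]{mor-1}. It follows directly by separating an epigraph from a ray.

\begin{lemma}\label{lem}
Let $\varphi$ be $L$-Lipschitz on an open ball $\B$ of an Asplund space $X$, and let $x,x+d\in\B$. If $(x,r)\in\epi\varphi$ and $(x+d,r+a)\notin\epi\varphi$, then there are $z\in[x,x+d]$ and $z^*\in\partial\varphi(z)$ with $\|z^*\|\le L$ and $\langle z^*,d\rangle\ge a$.
\end{lemma}

\begin{proof}
Put $h:=(d,a)$. Let $s<1$ be the last zero in $[0,1]$ of the continuous function $t\mapsto\varphi(x+td)-r-ta$, and put $z:=x+sd$ and $w:=(z,\varphi(z))$. Then $w+th\notin\epi\varphi$ for $0<t\le1-s$. So, for the ray $R:=\{w+th:t\ge0\}$, the translates $R+h/n$ miss $\epi\varphi$ within distance $(1-s)\|h\|$ of $w$. The extremal principle gives a nonzero $(x^*,-\lambda)\in N(w;\epi\varphi)$ whose negative lies in $N(w;R)$. Since $h$ is not an exit direction of $R$, (\ref{exit}) gives $\langle x^*,d\rangle\ge\lambda a$. By (\ref{lip}), $\lambda>0$ and $z^*:=x^*/\lambda$ has the required properties.
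\end{proof}

\section{Highly Robust Solutions of Uncertain Problems}\label{sec3}

We use the model of \cite{rah}. Let $I:=\{1,\dots,p\}$ and $J:=\{1,\dots,q\}$. For $i\in I$, the objective $f_i:X\to(-\infty,\infty]$ is perturbed by a functional $u_i$ from a nonempty set $\U_i\subseteq X^*$, and we write $f_i(x,u_i):=f_i(x)-\langle u_i,x\rangle$. For $j\in J$, the constraint $g_j:X\times\V_j\to(-\infty,\infty]$ depends on a parameter in a nonempty Hausdorff space $\V_j$. The robust feasible set is
\[
\Omega:=\{x\in X:\ g_j(x,v)\le0\ \text{ for all }v\in\V_j,\ j\in J\}.
\]
Each scenario $u\in\U:=\prod_{i\in I}\U_i$ defines a problem
\[
(P_u):\qquad\min\ \big(f_1(x,u_1),\dots,f_p(x,u_p)\big)\quad\text{s.t.}\quad x\in\Omega,
\]
and $(P_\U)$ denotes the family of these problems.

\begin{definition}\label{hr}
Let $\bar x\in\Omega$, with all $f_i(\bar x)$ finite. The point $\bar x$ is a \emph{local highly robust weakly efficient solution} of $(P_\U)$ if, for each $u\in\U$, some neighbourhood of $\bar x$ contains no $x\in\Omega$ with $f_i(x,u_i)<f_i(\bar x,u_i)$ for all $i\in I$.
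\end{definition}

The neighbourhood may depend on $u$, so our results also cover the definition with a common neighbourhood.

\section{Necessary Conditions for High Robustness}\label{sec4}

We first fix the notation for the constraints. For $\bar x\in\Omega$, $j\in J$ and $\varepsilon\ge0$, put
\[
G_j(x):=\sup_{v\in\V_j}g_j(x,v),\qquad
\V_j^\varepsilon(\bar x):=\{v\in\V_j:\ g_j(\bar x,v)\ge G_j(\bar x)-\varepsilon\}.
\]
The active parameters are the elements of $\V_j(\bar x):=\V_j^0(\bar x)$. With $\partial_xg_j(x,v)$ denoting the limiting subdifferential of $g_j(\cdot,v)$ at $x$, set
\[
C_j:=\clco\bigcup_{v\in\V_j(\bar x)}\partial_xg_j(\bar x,v),\qquad C:=\clco\bigcup_{j\in J}C_j .
\]

\begin{definition}
Condition CQ2 of \cite{rah} holds at $\bar x$ if $0\notin C$. Condition CQ2$^\infty$ holds at $\bar x$ if $0\notin C+\sum_{i\in I}\partial^\infty f_i(\bar x)$.
\end{definition}

By (\ref{lip}), the two conditions coincide when the objectives are Lipschitz near $\bar x$. The next statement is \cite[Theorem 12]{rah}, with the corrections explained in Remark \ref{rem-hyp}.

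\begin{theorem}\label{main}
Let $X$ be an Asplund space, and let $\bar x$ be a local highly robust weakly efficient solution of $(P_\U)$. Suppose that each $\epi f_i$ is locally closed around $(\bar x,f_i(\bar x))$, and that the following hold, the first three for every $j\in J$.
\begin{itemize}
\item[(i)] There is $\varepsilon_j>0$ for which $\V_j^{\varepsilon_j}(\bar x)$ is compact.
\item[(ii)] The function $g_j(\bar x,\cdot)$ is upper semicontinuous on $\V_j^{\varepsilon_j}(\bar x)$, and the functions $g_j(\cdot,v)$, $v\in\V_j$, are $L_j$-Lipschitz on a common open ball around $\bar x$.
\item[(iii)] For every $v\in\V_j(\bar x)$, the mapping $\partial_xg_j$ is weak$^*$ closed at $(\bar x,v)$.
\item[(iv)] All but at most one of the $f_i$ are SNEC at $\bar x$, and elements $x_i^*\in\partial^\infty f_i(\bar x)$, $i\in I$, have sum zero only if they all vanish.
\end{itemize}
Then, for every $u\in\U$, there are $\lambda_i\ge0$ and $\mu_j\ge0$ with $\sum_{i}\lambda_i+\sum_{j}\mu_j=1$ such that
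\begin{equation}\label{fj}
\sum_{i\in I}\lambda_iu_i\in\sum_{i\in I}\lambda_i\circ\partial f_i(\bar x)+\sum_{j\in J}\mu_jC_j,
\qquad\mu_jG_j(\bar x)=0\quad(j\in J).
\end{equation}
If CQ2$^\infty$ holds at $\bar x$, then some $\lambda_i$ is positive.
\end{theorem}

\begin{proof}
By (ii) and the feasibility of $\bar x$, each $G_j$ is finite and $L_j$-Lipschitz near $\bar x$. We first show that
\begin{equation}\label{sup}
C_j\ne\emptyset\qquad\text{and}\qquad\partial G_j(\bar x)\subseteq C_j .
\end{equation}
Let $(d,a)$ be an exit direction of $\epi G_j=\bigcap_v\epi g_j(\cdot,v)$ at $(\bar x,G_j(\bar x))$, with corresponding points $(x_n,r_n)$ and steps $t_n$. For each $n$, there is $v_n\in\V_j$ such that $\epi g_j(\cdot,v_n)$ contains $(x_n,r_n)$ but not $(x_n+t_nd,r_n+t_na)$. For large $n$, Lemma \ref{lem} gives points $z_n\to\bar x$ and
\[
z_n^*\in\partial_xg_j(z_n,v_n),\qquad\|z_n^*\|\le L_j,\qquad\langle z_n^*,d\rangle\ge a .
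\]
Moreover,
\[
G_j(\bar x)\ge g_j(\bar x,v_n)>r_n+t_na-L_j\|x_n+t_nd-\bar x\|\longrightarrow G_j(\bar x),
\]
so $v_n\in\V_j^{\varepsilon_j}(\bar x)$ eventually. By (i) and the Banach--Alaoglu theorem, $v_n\to v$ and $z_n^*\xrightarrow{w^*}z^*$ along a common subnet. The parameter $v$ is active by (ii), and then $z^*\in\partial_xg_j(\bar x,v)$ by (iii). Thus \emph{for every exit direction $(d,a)$ there is $z^*\in C_j$ with $\langle z^*,d\rangle\ge a$.}

Since $(0,-1)$ is an exit direction, $C_j\ne\emptyset$. If there were $y^*\in\partial G_j(\bar x)\setminus C_j$, weak$^*$ separation would give $d\in X$ and $a\in\R$ with $\langle z^*,d\rangle<a<\langle y^*,d\rangle$ for all $z^*\in C_j$. But (\ref{exit}), applied to the normal $(y^*,-1)$, would make $(d,a)$ an exit direction. This contradiction proves (\ref{sup}).

Now fix $u\in\U$. Consider the sets $\epi G_j$, $j\in J$, together with
\[
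A_0:=X\times(-\infty,0],\qquad A_i:=\{(x,r):\ f_i(x,u_i)-f_i(\bar x,u_i)\le r\}\quad(i\in I).
\]
They contain $\bar w:=(\bar x,0)$ and are locally closed around it. Their normals at $\bar w$ are as follows.
\begin{itemize}
\item[(a)] The half-space $A_0$ is SNC, and its normals have the form $(0,\tau)$.
\item[(b)] The set $A_i$ is the image of $\epi f_i$ under $(x,r)\mapsto(x,\,r-\langle u_i,x\rangle-f_i(\bar x,u_i))$. So it is SNC if $f_i$ is SNEC, and by (\ref{aff}) its normals have the form $(x_i^*-\lambda_iu_i,-\lambda_i)$ with $\lambda_i\ge0$ and $x_i^*\in\lambda_i\circ\partial f_i(\bar x)$.
\item[(c)] The set $\epi G_j$ is SNC, and its normals have the form $(y_j^*,-\mu_j)$ with $\mu_j\ge0$, $y_j^*\in\mu_jC_j$ and $\mu_jG_j(\bar x)=0$. If $G_j(\bar x)=0$, this follows from the Lipschitz property, (\ref{lip}) and (\ref{sup}). Otherwise $\bar w$ is an interior point and the only normal is zero.
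\end{itemize}
A point $(x,r)$ with $r<0$ that lies in all the $A_i$, $i\in I$, and all the $\epi G_j$ has $x\in\Omega$ and $f_i(x,u_i)<f_i(\bar x,u_i)$ for every $i$. By Definition \ref{hr}, there is no such point near $\bar w$. So the extremal principle applies with $b_n:=(0,-1/n)$. It gives normals as in (a)--(c), not all zero, with
\[
\sum_{i}\lambda_iu_i=\sum_{i}x_i^*+\sum_{j}y_j^*,\qquad\tau=\sum_{i}\lambda_i+\sum_{j}\mu_j .
\]
If $\tau=0$, then all $\lambda_i$, $\mu_j$ and $y_j^*$ vanish, and so do all $x_i^*$ by (iv), which is impossible. Hence $\tau>0$, and division by $\tau$ gives (\ref{fj}).

Finally, if all $\lambda_i$ in (\ref{fj}) are zero, then $\sum_j\mu_j=1$ and $0\in\sum_i\partial^\infty f_i(\bar x)+C$, so CQ2$^\infty$ fails.
\end{proof}

\begin{remark}
The proof in \cite{rah} imports the mean value inequality, the representation of Clarke's gradient as $\clco\partial\varphi$, and the maximum rule for non-Lipschitz functions \cite[Corollary 3.51, Theorems 3.57 and 3.46]{mor-1}. In \cite{mor-1}, all three come after a calculus that is itself built on the extremal principle. That proof also uses the support-function formula for Clarke's derivative, Fermat's rule, and a sum rule.

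Here Lemma \ref{lem} supplies the first of these results, and the others are not needed. The violated constraint selects the parameter $v_n$, so there is no choice of approximate maximizers and no comparison of almost active sets at different points. The extremal principle is applied only to finitely many sets; the infinite family of constraints is handled entirely within the proof of (\ref{sup}).
\end{remark}

\begin{remark}\label{rem-hyp}
Two hypotheses of \cite[Theorem 12]{rah} have been dropped: continuity of the $f_i$ at $\bar x$, and upper semicontinuity of $g_j(x,\cdot)$ for $x\ne\bar x$. Two other points have been corrected.

First, we assume locally closed epigraphs, which holds if the $f_i$ are lower semicontinuous near $\bar x$. This is not listed in \cite{rah}, but the maximum rule invoked there presupposes it.

Second, \cite{rah} asserts that some $\lambda_i$ is positive under CQ2 alone. That argument omits the terms $0\circ\partial f_i(\bar x)=\partial^\infty f_i(\bar x)$. What CQ2 gives in general, by the last sentence of our proof, is that either some $\lambda_i$ is positive or the singular subgradients used in (\ref{fj}) have a nonzero sum.
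\end{remark}

The following examples show that the statement is false without either correction. In both, $X=\R$, $p=2$, $q=1$, $\bar x=0$, $\U=\{(0,0)\}$, $\V_1$ is a single point, and $g_1$ is affine. Hence (i)--(iii) hold, and the SNEC property is automatic because $X$ is finite-dimensional.

\begin{example}
Continuity at $\bar x$ cannot replace local closedness. Let $g_1\equiv-1$ and
\[
\big(f_1(x),f_2(x)\big):=\begin{cases}(x,|x|),&x\in\mathbb{Q},\\ (|x|,x),&x\notin\mathbb{Q}.\end{cases}
\]
Both objectives are continuous at $0$, and $0$ is weakly efficient because $\max\{f_1(x),f_2(x)\}=|x|$. Each epigraph has closure $\{(x,r):r\ge x\}$, and a set has the same $\varepsilon$-normals as its closure at each of its own points. Therefore $\partial f_i(0)\subseteq\{1\}$ and $\partial^\infty f_i(0)=\{0\}$, so (iv) holds. However, (\ref{fj}) would give $\mu_1=0$ and then $0=\lambda_1+\lambda_2=1$.
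\end{example}

\begin{example}
CQ2 cannot replace CQ2$^\infty$, even for continuous objectives. Let $g_1(x,v):=-x$ and $f_1(x)=f_2(x):=\sqrt[3]{x}$. Then $0$ minimizes both objectives on $\Omega=[0,\infty)$, and CQ2 holds because $C=\{-1\}$. The epigraph $\{(x,r):x-r^3\le0\}$ has a smooth boundary, with normal cone $[0,\infty)\times\{0\}$ at the origin. Thus $\partial f_i(0)=\emptyset$ and $\partial^\infty f_i(0)=[0,\infty)$, so (iv) holds. The right-hand side of the inclusion in (\ref{fj}) is empty as soon as some $\lambda_i$ is positive. The only multipliers are $\lambda_1=\lambda_2=0$ and $\mu_1=1$.
\end{example}

For Lipschitz objectives neither difficulty arises, and we obtain the highly robust KKT condition of \cite{rah} under the original qualification.

\begin{corollary}
Let $X$ be an Asplund space, and let $\bar x$ be a local highly robust weakly efficient solution of $(P_\U)$. Suppose that the $f_i$ are Lipschitz near $\bar x$, that (i)--(iii) hold for every $j\in J$, and that CQ2 holds at $\bar x$. Then, for every $u\in\U$, there are $\lambda_i\ge0$ and $\mu_j\ge0$ with $\sum_i\lambda_i=1$ such that
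\[
\sum_{i\in I}\lambda_iu_i\in\sum_{i\in I}\lambda_i\partial f_i(\bar x)+\sum_{j\in J}\mu_jC_j,
\qquad\mu_jG_j(\bar x)=0\quad(j\in J).
\]
\end{corollary}

\begin{proof}
Each $f_i$ is SNEC at $\bar x$, has a locally closed epigraph, and satisfies $\partial^\infty f_i(\bar x)=\{0\}$ by (\ref{lip}). So (iv) and CQ2$^\infty$ hold. Lemma \ref{lem} with $(d,a)=(0,-1)$ shows that $\partial f_i(\bar x)\ne\emptyset$, whence $\lambda\circ\partial f_i(\bar x)=\lambda\partial f_i(\bar x)$ for all $\lambda\ge0$. Apply Theorem \ref{main} and divide by $\sum_i\lambda_i>0$.
\end{proof}

\end{document}
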